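# Rational Rate Performance of Control Systems can be Certified to a Factor 1/M, and in General No Better

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a differential equation without inputs, Lyapunov functions can certify the exact rate $k$ in a decay bound with prescribed gain $M$. We ask how much of this survives when the rate must be achieved by a controller, possibly against a disturbance. The answer depends on the notion of stability.

We consider locally Lipschitz systems with compact input sets and bounded sets of initial states, and allow an arbitrarily small increase in gain. We show that continuous control Lyapunov functions then certify every exponential or finite-time rate below $k$, and every rational rate below $k/M$. For polynomial systems whose order at the origin matches the stability notion, these functions and a feedback law are obtained from a convex Sum-of-Squares (SOS) program. Finally, we prove that the factor $1/M$ is optimal in two senses. For each larger factor, there is a locally Lipschitz system in three dimensions for which no continuous control Lyapunov function attains it. Moreover, no algorithm can guarantee a larger factor, even for homogeneous polynomial systems of fixed degree and dimension without disturbances.

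## I. INTRODUCTION

A stability proof is more useful when it says how fast the state decays and how far it can overshoot. Building on work of Grüne [3], Jagt and Peet [1] express both quantities through the bound
$$\alpha(x(t))\le M\beta(\alpha(x(0)),kt).$$
Here $\alpha$ measures the state, $k$ is the rate, $M$ is the gain, and $\beta$ is the flow of a scalar equation $\dot y=\rho(y)$. Exponential, rational and finite-time stability correspond to $\rho(y)=-y$, $-y^2$ and $-1$. They show that every such bound is equivalent to the existence of a Lyapunov function with the same $k$ and $M$, and they give SOS tests for all three notions.

Their test for rational stability may lose a factor $1/M$ in rate, and they conjecture that its conservatism scales in this way. For systems without inputs, this loss comes from a particular relaxation: continuous Lyapunov functions certify every rational rate below the true one [2, Thm. 8].

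The main use of a performance metric, however, is in design. For a system $\dot x=f(x,u,w)$ with control $u$ and disturbance $w$, one would like to find the best rate that any controller can achieve, together with a controller and a proof. Two difficulties stand in the way.

The first is that the classical converse theorems for Control Lyapunov Functions (CLFs) [4]–[6] do not preserve a prescribed rate and gain. There are quantitative results using possibly discontinuous functions [3], and for exponential rates of homogeneous systems [7]. To our knowledge, the rate that a continuous CLF can certify at a given gain has not been determined.

The second is that the joint search for a CLF and a feedback law is not convex. Convex reformulations are available for convergence from almost every state [8], for certain stochastic systems [9], and for discrete-time reach-avoid problems [11], [12]. These do not give a prescribed rate and gain for all initial states and disturbances.

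In this paper, we determine how much of the optimal rate can be certified. In Section III, we associate an index $q\ge0$ with $\beta$. It is $0$ for exponential and finite-time stability, and $1$ for rational stability. In Section IV, we show that if any controller achieves rate $k$ and gain $M$, then continuous CLFs certify every rate below $k/M^q$ at every gain above $M$ (Thm. 8). The CLF is obtained from linear inequalities. We then show that the factor $M^{-q}$ cannot be increased (Thm. 9).

The index measures the cost of restarting a controller. After a small error, a controller may have to start its maneuver again and overshoot a second time. Under exponential decay, recovering from this overshoot takes a fixed time, which any slack in the rate eventually repays. Under rational decay, recovery takes a fixed multiple of all the time that has already elapsed.

In Section V, we enforce the linear inequalities using SOS programming. For polynomial systems whose order at the origin matches $\beta$, the resulting hierarchy attains the factor $M^{-q}$ (Thm. 10). We then prove that for rational rates, no algorithm guarantees a factor larger than $1/M$ (Thm. 12). Thus the scaling rule conjectured in [1] for one analysis test is the exact limit of all methods for synthesis.

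Several ingredients come from earlier work. Our linear inequality couples input values in the manner of the Lyapunov–Metzler inequalities of Geromel and Colaneri [10]. The idea of removing a maximum over inputs by averaging against a measure of full support appears, in discrete time, in [11], [12]. Feedback is understood in the sample-and-hold sense of [5]. Thm. 12 reduces from Hilbert's tenth problem [15], and encoding integers by sines goes back at least to Richardson [16]. Stability of polynomial vector fields was recently shown to be undecidable [13], [14]. We do not use these results, and every system in our reduction is stabilizable with a known rate and gain.

## II. NOTATION

We consider
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\quad u\in U,\quad w\in W,$$
where $U$ and $W$ are nonempty compact subsets of Euclidean spaces, and signals are measurable. The map $f$ is continuous, and locally Lipschitz in $x$ uniformly in $(u,w)$. The system is *disturbance-free* if $W$ is a single point. The norm $\|\cdot\|$ is Euclidean.

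The measure $\alpha:\mathbb R^n\to\mathbb R_+$ is continuous, positive definite and coercive. Initial states lie in $\{\alpha\le R\}$, for a fixed $R\in(0,\infty)$.

The function $\rho:(0,\infty)\to(-\infty,0)$ is locally Lipschitz. We let $\beta(y,t)$ be the solution of $\dot y=\rho(y)$ starting at $y$, held at $0$ if it reaches $0$. Thus $\beta$ is nondecreasing in $y$, tends to $0$ as $t\to\infty$, and satisfies $\beta(\beta(y,t),s)=\beta(y,t+s)$.

We fix a probability measure $\mu$ with support $U$. For any function $B$ that depends on $u$, we write $\bar B:=\int_U B\,d\mu$.

## III. RATE PERFORMANCE OF CONTROL SYSTEMS

In this section, we extend rate performance to systems with inputs and define the index of $\beta$. We allow a large class of controllers, so that the converse theorems apply as widely as possible.

A *strategy* on $[0,T]$ consists of a partition $0=t_0<\dots<t_J=T$ and a map from disturbance signals to input signals, such that $u$ on $[t_i,t_{i+1})$ depends only on $w$ on $[0,t_i)$. This includes sampled-data controllers with unlimited memory. For a disturbance-free system, a strategy is just an input signal. A strategy *guarantees* a property if, for every disturbance, the solution exists on $[0,T]$ and has that property.

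**Definition 1.** The system $f$ is **$\beta$-stabilizable** with rate $k\ge0$ and gain $M\ge1$ if, for every $x_0$ with $0<\alpha(x_0)\le R$ and all $T,\varepsilon>0$, some strategy guarantees
$$\alpha(x(t))\le M\beta(\alpha(x_0),kt)+\varepsilon,\qquad t\in[0,T].$$
The **optimal rate** $k^*(M)$ is the supremum of such $k$, or $0$ if there are none.

The next definition is the controlled form of the Lyapunov conditions in [1].

**Definition 2.** Let $G\supseteq\{\alpha\le R\}$. A function $V:G\to\mathbb R_+$ is a **CLF with rate $k$ and gain $M$** if $M^{-1}\alpha\le V\le\alpha$ on $G$ and, for every $x_0\in G$ and all $T,\varepsilon>0$, some strategy guarantees
$$x(t)\in G,\qquad V(x(t))\le\beta(V(x_0),kt)+\varepsilon,\qquad t\in[0,T].$$

Since $\beta$ is monotone, such a CLF implies $\beta$-stabilizability with the same rate and gain.

### A. The Index of a Stability Notion

Let $\tau(y):=\int_y^1 ds/|\rho(s)|$. This function is decreasing, and $\tau(\beta(y,t))=\tau(y)+t$ whenever $\beta(y,t)>0$.

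**Definition 3.** The function $\beta$ has **index** $q\ge0$ if $\tau(y/M)/\tau(y)\to M^q$ as $y\to0$, for every $M\ge1$.

The three classical notions have the following indices.

| Notion | $\beta(y,t)$ | $\tau(y)$ | $q$ |
|---|---|---|---|
| Exponential | $\beta_{\rm e}=ye^{-t}$ | $\log(1/y)$ | $0$ |
| Rational | $\beta_{\rm r}=y/(1+yt)$ | $1/y-1$ | $1$ |
| Finite-time | $\beta_{\rm f}=\max\{y-t,0\}$ | $1-y$ | $0$ |

The next lemma shows that a factor $M$ in the state is worth a factor $M^q$ in rate.

**Lemma 4.** Let $\beta$ have index $q$, and let $M\ge1$.

(a) If $0<k'M^q<k$, then for every $y_0>0$ there exists $T>0$ such that $M\beta(y_0,kT)<\beta(y_0,k'T)$.

(b) If $1\le k<M^q$, then there exists $R\in(0,1)$ such that $\beta(y_0,t)\le M\beta(y_0,kt)$ for all $0<y_0\le R$ and $t\ge0$.

*Proof.* For (a), whether or not $\tau$ is bounded near $0$, we have
$$\frac{\tau(y/M)-\tau(y_0)}{\tau(y)-\tau(y_0)}\to M^q\qquad\text{as }y\to0.$$
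Choose $y<y_0$ for which this ratio is below $k/k'$, and set $T:=(\tau(y)-\tau(y_0))/k'$. Then $\beta(y_0,k'T)=y$ and $\beta(y_0,kT)<y/M$.

For (b), we have $q>0$, so $\tau$ is unbounded near $0$ and $\beta$ stays positive. Choose $R<1$ such that $\tau(y/M)\ge k\tau(y)$ for $y\le R$. For $y=\beta(y_0,t)$,
$$\tau(y/M)-\tau(y_0)\ge k(\tau(y)-\tau(y_0))=kt.$$
Hence $\beta(y_0,kt)\ge y/M$. ∎

## IV. A SHARP CONVERSE THEOREM FOR CONTROL LYAPUNOV FUNCTIONS

We now determine which rates a continuous CLF can certify. Subsection IV-A constructs a CLF from a solution of three linear inequalities. Subsection IV-B shows that these inequalities are feasible up to the factor $M^{-q}$. Subsection IV-C shows that continuous CLFs cannot do better in general.

### A. A Linear Sufficient Condition

We treat the comparison variable $y$ as an additional state, and work on the region in which the graph of a CLF must lie:
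$$D_M:=\{(x,y)\mid 0<y\le R,\ \ y\le\alpha(x)\le My\}.$$

**Definition 5.** Let $B(x,y,u)$ be continuous on $\mathbb R^n\times(0,\infty)\times U$, with continuous gradient in $(x,y)$. We call $B$ a **certificate** with rate $k>0$ and gain $M>1$ if, for some positive weight $\omega(y)$ and all $(x,y)\in D_M$, $u\in U$ and $w\in W$,
$$\bar B(x,y)>0\quad\text{if }\alpha(x)=y,\tag{1}$$
$$B(x,y,u)\le0\quad\text{if }\alpha(x)=My,\tag{2}$$
$$\nabla_xB^Tf(x,u,w)+k\rho(y)\,\partial_yB\ \ge\ \omega(y)\,(2B-\bar B).\tag{3}$$

For fixed $k$ and $\omega$, these conditions are linear in $B$ and contain no feedback law. By (3), a positive value of $B$ cannot decrease along a solution as long as the current input gives at least half the average value. By (2), the solution then cannot reach the boundary $\alpha(x)=My$.

**Theorem 6.** Let $B$ be a certificate with rate $k$ and gain $M$. Then there is a positive function $\psi$ for which
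$$V(x):=\min\Big\{y+\frac{\psi(y)}{B(x,y,u)}\ \Big|\ (x,y)\in D_M,\ u\in U,\ B(x,y,u)>0\Big\},\tag{4}$$
with $V(0):=0$ and $\min\emptyset:=\infty$, is a continuous CLF with rate $k$ and gain $M$ on $G:=\{V\le R\}$. It is locally Lipschitz on $G\setminus\{0\}$.

Furthermore, let $\kappa(x)$ be the input at a minimizer in (4), with $\kappa(0)$ arbitrary. For every $\delta\in(0,R]$ there exists $h>0$ such that the feedback $\kappa$, sampled and held with period at most $h$, gives
$$V(x(t))\le\max\{\beta(V(x(0)),kt),\ \delta\}\tag{5}$$
for all $x(0)\in G$, all disturbances and all $t\ge0$.

*Proof.* We first choose $\psi$. For $i\ge0$, consider the compact shell $\{2^{-i-1}R\le\alpha\le2^{-i}R\}$. By (1), there exist $\theta_i\in(1/M,1)$ and $b_i>0$ such that $\bar B(x,\theta_i\alpha(x))\ge b_i$ on this shell. Let $\ell$ be a continuous function such that $\ell(y)$ is a Lipschitz constant for $\rho$ on $[y,2My]$. Choose a positive $\psi\in C^1(0,R]$ with
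$$\psi'|\rho|\ge\ell\psi,\qquad \psi(2^{-i}R)\le b_i(1-\theta_i)2^{-i-1}R\quad\text{for all }i.\tag{6}$$
Both conditions hold for $\psi(y)=\psi(R)\exp(-\int_y^R\lambda)$ if $\psi(R)$ is small and the continuous function $\lambda$ is large enough.

Write $\Phi:=y+\psi(y)/B$. Since $\Phi\to\infty$ as $B\to0^+$, the minimum in (4) is attained whenever the set is nonempty. Since $\Phi>y$, we have $V\ge\alpha/M$. On the $i$-th shell, taking $y=\theta_i\alpha(x)$ and a maximizing $u$ gives $V\le\alpha$, by (6). Hence $G\supseteq\{\alpha\le R\}$. At the remaining points of $G$, we have $V\le R<\alpha$.

Next, fix $\delta$, let $\delta':=\delta/(2M)$, and define
$$K:=\{(x,y,u)\in D_M\times U\mid B>0,\ \ \delta'\le\Phi\le\min\{\alpha(x),R\}\}.$$
On $K$ we have $y\ge\delta'/M$ and $B\ge\psi(\delta'/M)/R$, so $K$ is compact. It contains every minimizer for every $x$ with $\delta'\le V(x)\le R$. Using (2), the strict inequalities
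$$y<\alpha(x)<My,\qquad B>0,\qquad \Phi<2My\tag{7}$$
hold on $K$, and hence on a compact neighborhood of $K$. Thus, for two sufficiently close points with $\delta'\le V\le R$, a minimizer for either is admissible for the other. Since $\Phi$ is Lipschitz in $x$ near $K$ and $\delta$ is arbitrary, $V$ is locally Lipschitz on $G\setminus\{0\}$. Continuity at $0$ follows from $V\le\alpha$.

Finally, consider a sampling interval that starts at a state with $\delta'\le V\le R$. Let $(y,u)$ be the chosen minimizer, hold $u$, and let $y$ evolve by $\dot y=k\rho(y)$. Initially $u$ maximizes $B(x,y,\cdot)$, so $2B-\bar B\ge B\ge\psi(\delta'/M)/R$. By compactness, there is an $h>0$ such that (7) and $2B\ge\bar B$ persist for time $h$, uniformly in the state and disturbance. Then $\dot B\ge0$ by (3), and (6) gives
$$\dot\Phi\le k\rho(y)+k\rho(y)\frac{\psi'(y)}{B}\le k\rho(y)-k\ell(y)(\Phi-y)\le k\rho(\Phi).$$
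We have $V\le\Phi$, with equality at the sampling time $t_i$. Hence $V(x(t))\le\beta(V(x(t_i)),k(t-t_i))$ throughout the interval.

If instead the interval starts with $V<\delta'$, then $\alpha<\delta/2$ at that time. For small $h$, we then have $V\le\alpha\le\delta$ throughout the interval. Induction over the sampling intervals gives (5), which implies the decay condition in Defn. 2. ∎

### B. Necessity up to the Factor $M^{-q}$

To construct certificates, we use the following lemma, which converts a strategy into a solution of (3). Its proof is given in Appendix A.

**Lemma 7.** Let $\mathcal T\subseteq\mathcal O\subset\mathbb R^N$ be bounded open sets. Let $F(\xi,u,w)$ be continuous, and locally Lipschitz in $\xi$ uniformly in $(u,w)$, near the closure of $\mathcal O$. For $\dot\xi=F$ and $\xi(0)=\xi_0$, suppose that a strategy on $[0,T]$ guarantees that $\xi(t)$ stays in a fixed compact subset of $\mathcal O$ and ends in a fixed compact subset of $\mathcal T$.

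Then there is a finite sum $B=\sum_i\chi_i(u)b_i(\xi)$, with $\chi_i\ge0$ continuous and $0\le b_i\in C_c^\infty(\mathcal O)$, such that $\bar B(\xi_0)>0$ and
$$\nabla B^TF\ge2B-\bar B\qquad\text{on }(\mathcal O\setminus\mathcal T)\times U\times W.$$

Because (3) is linear, solutions built for different initial states can be added. This gives the converse theorem.

**Theorem 8.** Let $\beta$ have index $q$, and let $f$ be $\beta$-stabilizable with rate $k$ and gain $M$. Then, for all
$$M'>M\qquad\text{and}\qquad0<k'<k/M^q,$$
there is a certificate with rate $k'$ and gain $M'$. Hence there is also a continuous CLF with rate $k'$ and gain $M'$.

*Proof.* Choose $M<M_1<M_2\le M'$ with $k'M_2^q<k$. Fix $x_0$ with $y_0:=\alpha(x_0)\in(0,R]$, and let $y(t):=\beta(y_0,k't)$. By Lemma 4(a), there exists $T$ such that
$$M_2\,\beta(y_0,kT)<y(T).\tag{8}$$
Apply Defn. 1 with $\varepsilon=(M_1-M)y(T)/M_2$. Since $\beta(y_0,kt)\le y(t)$, the resulting strategy guarantees
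$$\alpha(x(t))\le M_1y(t)\ \text{ on }[0,T],\qquad \alpha(x(T))\le\frac{M_1}{M_2}\,y(T).\tag{9}$$
Lemma 7 therefore applies with $\xi=(x,y)$, $F=(f,k'\rho)$ and
$$\mathcal O=\{\alpha(x)<M'y,\ \ y(T)/2<y<2y_0\},\qquad\mathcal T=\mathcal O\cap\{\alpha(x)<y\}.$$
It gives a nonnegative $B$ with $\bar B(x_0,y_0)>0$. Since $B$ has compact support in $\mathcal O$, it satisfies (2) and (3) on all of $D_{M'}$, with $\omega=1$.

By compactness, finitely many such functions suffice to make $\bar B(x,\alpha(x))$ positive on each shell $\{2^{-i-1}R\le\alpha\le2^{-i}R\}$. Those used for the $i$-th shell vanish for $y\ge2^{1-i}R$. The sum over all shells is thus locally finite on $\{y>0\}$, and it satisfies (1)–(3). The last claim follows from Thm. 6. ∎

For exponential and finite-time stability, continuous CLFs therefore certify rate and gain to arbitrary accuracy.

### C. The Factor $M^{-q}$ Cannot be Increased

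We now show that the loss for $q>0$ is not an artifact of our construction. The result applies in particular to $\beta_{\rm r}$.

**Theorem 9.** Let $\beta$ have index $q>0$, and let $\rho$ be Lipschitz on $(0,1]$ with $\rho(0^+)=0$. Let $M>1$ and $c>M^{-q}$. Then there exist $R,k>0$, $M'>M$ and a disturbance-free system on $\mathbb R^3$, with $\alpha(x)=\|x\|$, which is $\beta$-stabilizable with rate $k$ and gain $M$ but has no continuous CLF with rate $ck$ and gain $M'$.

*Proof.* Since $cM^q>1$, we can choose $1<M_0<M_1<M<M'$ and $1\le k<M_1^q$ such that $ck>(M'/M_0)^q$. Let $R<1$ be given by Lemma 4(b) for $k$ and $M_1$, and let $L$ be the Lipschitz constant of $\rho$ on $(0,1]$. Then $\beta(y,t)\ge ye^{-Lt}$ for $y\le1$.

Let $r:=\|(x_1,x_2)\|$ and $\sigma:=\max\{0,1-M_0r/\|x\|\}$. For a large constant $\Lambda$ and $u\in[-1,1]^2$, consider
$$\dot x_1=\frac{\rho(r)}{r}x_1-\Lambda\sigma u_1x_2,\qquad\dot x_2=\Lambda\sigma u_1x_1,\qquad\dot x_3=\Lambda\|x\|u_2.\tag{10}$$
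Extended by continuity to $r=0$, this vector field is locally Lipschitz. Every solution satisfies $\rho(r)\le\dot r\le0$, so
$$r(t)\ge\beta(r(0),t).\tag{11}$$
Moreover, $x_2$ can change only while $\|x\|>M_0r$.

*The system is stabilizable.* While $\|x\|>M_1r$, take $u_1=0$ and $u_2=-\operatorname{sgn}x_3$. For large $\Lambda$,
$$\tfrac{d}{dt}\|x\|\le-\Lambda(1-M_1^{-2})^{1/2}\|x\|\le-kL\|x\|,$$
so $\|x(t)\|\le\beta(\|x(0)\|,kt)$ during this stage. By the semigroup property, we may therefore assume that $y_0:=\|x(0)\|\le M_1r(0)$.

We now make three moves. First, increase $|x_3|/r$ until $\|x\|=M_1r$. Second, hold this ratio and use $u_1$ to rotate $(x_1,x_2)$ until $x_2=0$. Third, with $u_1=0$, bring $x_3$ to $0$. The drifts of $x_3/r$ and of the polar angle are at most $M_1L$, whereas the inputs move them at speeds of at least $\Lambda$ and $\Lambda(1-M_0/M_1)$, respectively. The moves thus take a time $t_1=O(1/\Lambda)$, uniformly in the initial state, during which $\|x\|\le M_1y_0$.

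Afterwards, set $u=0$. Then $\|x\|=r$ and $\dot r=\rho(r)$, so Lemma 4(b) gives
$$\|x(t)\|\le\beta(y_0,t-t_1)\le M_1\beta(y_0,k(t-t_1)).$$
Both before and after $t_1$, it follows that $\|x(t)\|\le M_1e^{kLt_1}\beta(y_0,kt)$. For large $\Lambda$, the prefactor is at most $M$.

*There is no continuous CLF.* Suppose that $V$ is one, with rate $k':=ck$ and gain $M'$. Let $m:=M'/M_0$. Choose $k''\in(m^q,k')$, and then $R_1\in(0,R]$ such that $\tau(y/m)\le k''\tau(y)$ for $y\le R_1$.

Take $x$ with $\|x\|\le R_1$ and $x_2\ne0$. Choose $T$ with $M'\beta(V(x),k'T)<|x_2|$. For small $\varepsilon$, the solution in Defn. 2 must change $x_2$, and so has $\|x(t)\|>M_0r(t)$ at some $t\le T$. Using (11) and letting $\varepsilon\to0$, we obtain $t\in[0,T]$ with $\beta(r,t)\le m\,\beta(V(x),k't)$. Therefore
$$\tau(V(x))+k't\le\tau(\beta(r,t)/m)\le k''(\tau(r)+t),$$
and hence
$$\tau(V(x))\le k''\tau(r).\tag{12}$$
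By continuity of $V$, (12) holds whenever $\|x\|\le R_1$ and $r>0$, including at points with $x_2=0$.

Now fix such a point $x$. For each large $T$, Defn. 2 with small $\varepsilon$ gives a solution with $\|x(T)\|\le R_1$ and $\tau(V(x(T)))\ge\tau(V(x))+k'T-1$. On the other hand, (11) and (12) give $\tau(V(x(T)))\le k''(\tau(r)+T)$. Since $k''<k'$, this is a contradiction for large $T$. ∎

In this example, the controller overshoots once and lands exactly on the $x_1$-axis. Arbitrarily close states require another overshoot, and a continuous CLF cannot distinguish the axis from these states.

## V. SOS CONDITIONS FOR RATE SYNTHESIS AND THEIR OPTIMALITY

Having found the rates that continuous CLFs can certify, we turn to computation. Subsection V-A gives an SOS hierarchy that attains the factor in Thm. 8. Subsection V-B shows that for rational rates, no algorithm can guarantee more.

**Notation:** For a compact set $\Omega=\{g_i\ge0\}$ described by finitely many polynomials, $\Sigma_d[\Omega]$ denotes the polynomials $s_0+\sum_is_ig_i$ in which each $s_i$ is SOS and each term has degree at most $d$. We always include a redundant ball constraint among the $g_i$. By Putinar's theorem [17], every polynomial that is strictly positive on $\Omega$ then lies in $\Sigma_d[\Omega]$ for all large $d$.

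### A. Conditions for Exponential, Rational and Finite-Time Rates

To obtain one polynomial certificate that is valid all the way to the origin, we rescale the state by the comparison variable. Fix positive integer weights $\nu_1,\dots,\nu_n$, and let $\Delta_s:=\operatorname{diag}(s^{\nu_i})$. For $p\in\mathbb Z$, let $j:=\max\{|p|,1\}$. We say that the problem is **polynomial of order $p$** if:

1. The map $\hat f(z,s,u,w):=s^{-p}\Delta_s^{-1}f(\Delta_sz,u,w)$ is a polynomial.
2. We have $\alpha(\Delta_sx)=s^j\alpha(x)$ for $s>0$, and some positive integer power of $\alpha$ is a polynomial.
3. The sets $U$ and $W$ are described by finitely many nonstrict polynomial inequalities.
4. The function $\beta$ is $\beta_{\rm e}$ if $p=0$, $\beta_{\rm r}$ if $p>0$, and $\beta_{\rm f}$ if $p<0$.

With unit weights, condition 1 holds with $p=0$ for every polynomial $f$ with $f(0,u,w)=0$. An input bounded by a multiple of $\|x\|$ can be put in this form by writing it as $Kx$ and treating the matrix $K$ as the input. Condition 1 holds with $p>0$ when $f$ is a polynomial that vanishes to order $p+1$ in $x$.

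The case $p=-1$ includes chains of integrators with bounded input and matched disturbance, using weights $(n,\dots,1)$. With weights $(1,1,2)$, it also includes the nonholonomic integrator, which has no continuous stabilizing feedback [18].

Set $y=s^j$ and $z=\Delta_s^{-1}x$, so that $\alpha(z)=\alpha(x)/y$. In all three cases $\rho(y)=-ys^p$. The equations $\dot x=f$ and $\dot y=k\rho(y)$ thus become $(\dot z,\dot s)=s^pF_k$, where
$$F_k:=\Big(\hat f+\tfrac kj\operatorname{diag}(\nu)z,\ \ -\tfrac kjs\Big).$$
Let $I:=[0,R^{1/j}]$. We seek a polynomial $P(z,s,u)$ such that
$$\begin{aligned}\bar P-1&\in\Sigma_d\big[\{\alpha(z)=1\}\times I\big],\\-P&\in\Sigma_d\big[\{\alpha(z)=M\}\times I\times U\big],\\\nabla_{z,s}P^TF_k+\bar P-2P&\in\Sigma_d\big[\{1\le\alpha(z)\le M\}\times I\times U\times W\big].\end{aligned}\tag{13}$$
The coefficients of $\bar P$ depend linearly on those of $P$, through the moments of $\mu$. For fixed $k$, $M$ and $d$, (13) is therefore a semidefinite program.

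**Theorem 10.** Let the problem be polynomial of order $p$, so that $q=1$ if $p>0$ and $q=0$ otherwise.

(a) If (13) is feasible for $k>0$ and $M>1$, then $B(x,y,u):=P(\Delta_s^{-1}x,s,u)$, with $s=y^{1/j}$, is a certificate with rate $k$ and gain $M$.

(b) If $f$ is $\beta$-stabilizable with rate $k$ and gain $M$, then for all $M'>M$ and $0<k'<k/M^q$, (13) is feasible at $(k',M')$ for all large $d$.

*Proof.* Part (a) follows from the change of variables, with $\omega(y)=s^p$.

For (b), choose $M_1$ and $M_2$ as in the proof of Thm. 8. For each of $\beta_{\rm e}$, $\beta_{\rm r}$ and $\beta_{\rm f}$, the ratio $\beta(y_0,kT)/y(T)$ depends only on $y(T)/y_0$. We can therefore satisfy (8) with the same value of $y(T)/y_0$ for every $y_0$.

Introduce the time $\hat t:=\int_0^ts^p$, which does not depend on $u$ or $w$. In this time the dynamics are $F_{k'}$, and $y=y_0e^{-k'\hat t}$. Thus there is one horizon $\hat T$ that works for all $y_0$. By (9), from every $(z_0,s_0)$ with $\alpha(z_0)=1$ and $s_0\in I\setminus\{0\}$, some strategy guarantees
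$$\alpha(z)\le M_1\ \text{ on }[0,\hat T],\qquad\alpha(z(\hat T))\le M_1/M_2.$$
Lemma 7 applies to these initial states, with
$$\mathcal O=\{\alpha(z)<M',\ -1<s<R^{1/j}+1\},\qquad\mathcal T=\mathcal O\cap\{\alpha(z)<1\}.$$
It also applies when $s_0=0$. Indeed, the horizon and margins are uniform, so by Grönwall's inequality we can use the strategy for $(z_0,s_0')$ with $s_0'>0$ small.

The set $\{\alpha(z)=1\}\times I$ is compact. A positive multiple of a finite sum of the functions from Lemma 7 therefore gives $B$ with $\bar B\ge3$ on this set. If $P$ is replaced by $B-1$, each of the three expressions in (13) is at least $1$ on its domain.

Now approximate each $b_i$ by a polynomial in the $C^1$ norm on a large ball, and each $\chi_i$ uniformly on $U$. This gives a polynomial $P$ for which the three expressions are strictly positive. Putinar's theorem completes the proof. ∎

**Corollary 11.** Let the problem be polynomial of order $p$. For $M>1$, let $k_d(M)$ be the supremum of the rates $k>0$ for which (13) is feasible, or $0$ if there are none. For all but countably many $M$,
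$$k^*(M)/M^q\ \le\ \lim_{d\to\infty}k_d(M)\ \le\ k^*(M).$$
In particular, for these $M$, the hierarchy converges to the optimal exponential or finite-time rate.

*Proof.* The sequence $k_d(M)$ is nondecreasing. The upper bound follows from Thms. 10(a) and 6. Thm. 10(b) gives the lower bound with $k^*(M)$ replaced by its left limit. Since $k^*$ is nondecreasing, the two agree outside a countable set. ∎

### B. No Algorithm Guarantees More than $1/M$

Thm. 9 leaves open whether some other kind of certificate could do better for polynomial systems. To rule this out, we consider arbitrary algorithms. Their input is a polynomial system with rational coefficients, with $U$ a rational box.

A **test from $(k,M)$ to $(k',M')$** is an algorithm that accepts every system that is $\beta_{\rm r}$-stabilizable with rate $k$ and gain $M$, and accepts only systems that are $\beta_{\rm r}$-stabilizable with rate $k'$ and gain $M'$. It may run forever on systems that it does not accept.

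**Theorem 12.** There is a dimension $n$ for which the following holds. Consider disturbance-free polynomial systems on $\mathbb R^n$ that are affine in $u$ and homogeneous of degree $23$ in $x$, with $\alpha(x)=\|x\|^{22}$ and $R=1$. Let $M>1$ and $c>0$ be rational.

(a) If $c<1/M$, then a test from $(k,M)$ to $(ck,M')$ exists for all rational $k>0$ and $M'>M$.

(b) If $c>1/M$, then there are rational $k>0$ and $M'>M$ for which no such test exists. This remains true for systems that are known to be $\beta_{\rm r}$-stabilizable with rate $1$ and gain $M$.

Part (a) follows from Thm. 10, in any dimension. With $\mu$ uniform, (13) has rational data, so its feasibility is decidable [19]. It suffices to try $d=1,2,\dots$ in turn.

For (b), we use the following form of the negative solution of Hilbert's tenth problem [15]. There exists $m$ such that no algorithm decides whether an integer polynomial $H$ in $m$ variables, of degree at most $4$, has a root in $\mathbb Z^m$.

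We encode $H$ by a family of oscillators. Let $\xi\in\mathbb R^{3m+3}$ have coordinates $(a_i,C_i,S_i)$ for $i=0,\dots,m$. Let $g$ be the cubic vector field
$$\dot a_i=0,\qquad\dot C_i=-a_0a_iS_i,\qquad\dot S_i=a_0a_iC_i,$$
which preserves $\|\xi\|$. Define the following forms of degree $22$:
$$\sigma_0:=\|\xi\|^{14}\Big(a_0^4H\big(\tfrac{a_1}{a_0},\dots,\tfrac{a_m}{a_0}\big)\Big)^2+\|\xi\|^{18}\sum_{i=0}^m(C_i^2+S_i^2-a_0^2)^2,$$
$$\sigma_i:=\|\xi\|^{18}\,(a_0^2S_i^2-a_i^2S_0^2),\qquad i=1,\dots,m.$$
Let $E:=\sum_{i=0}^m\max\{\sigma_i,0\}$. The next lemma, proved in Appendix B, shows that $E$ detects whether the frequency ratios can form an integer root.

**Lemma 13.** From $H$ one can compute a rational $\gamma\in(0,2^{-12}]$ with the following properties.

(a) If $H$ has an integer root, then $g$ has a solution on the unit sphere with $a_0\ne0$ and $E\equiv0$.

(b) Otherwise, along every solution of $g$ on the unit sphere, the integral of $\gamma a_0^{22}-E$ over any bounded time interval is at most $\log2$.

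We use this to build a state $\zeta$ that slowly grows relative to $\xi$. The controller can counteract the growth when $E>0$, and otherwise only by overshooting.

*Proof of Theorem 12(b).* Since $cM>1$, there are rationals $1<M_0<M<M'$ and $1\le k<M$ with $ck>M'/M_0$. Let $p:=22$, $x=(\xi,\zeta,\eta)\in\mathbb R^{3m+5}$, $\alpha=\|x\|^p$ and $A:=\|\xi\|^p$. For a large integer $\Lambda$, consider
$$\begin{aligned}\dot\xi&=-\tfrac Ap\,\xi+\|\xi\|^{20}g(\xi),\\\dot\zeta&=-\tfrac Ap\,\zeta+\Big[\gamma a_0^{22}-\sum_{i=0}^mv_i\sigma_i(\xi)-\Lambda v(\alpha-M_0A)\Big]\zeta,\\\dot\eta&=-\tfrac Ap\,\eta+\Lambda\alpha\,\tilde u^Tx.\end{aligned}\tag{14}$$
The inputs are $v,v_0,\dots,v_m\in[0,1]$ and $\tilde u\in[-1,1]^{3m+5}$. The constant $\Lambda$ will not depend on $H$.

For every input we have $\dot A=-A^2$, so $A(t)=\beta_{\rm r}(A_0,t)$ with $A_0:=A(0)$. For $\xi\ne0$, define
$$\hat\xi:=\frac{\xi}{\|\xi\|},\qquad z_1:=\frac{\zeta}{\|\xi\|},\qquad z_2:=\frac{\eta}{\|\xi\|},\qquad Q:=\frac\alpha A=(1+z_1^2+z_2^2)^{p/2}.$$
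In the time $\hat t:=\log(1+A_0t)$, the direction $\hat\xi$ follows $g$, and
$$\frac{dz_1}{d\hat t}=\Big[\gamma\hat a_0^{22}-\sum_iv_i\sigma_i(\hat\xi)-\Lambda v(Q-M_0)\Big]z_1,\tag{15}$$
where $\hat a_0:=a_0/\|\xi\|$. By taking $\tilde u$ parallel to $x$, we can give $dz_2/d\hat t$ any value in $[-\Lambda,\Lambda]$.

*If $H$ has no integer root, then (14) is stabilizable with rate $k$ and gain $M$.* Choose $M_0<M_1<M_2<M$. Define $r_1>0$ by $(1+r_1^2)^{p/2}=M_1$, and choose $z_*\in(0,r_1)$ such that
$$(1+r_1^2+4z_*^2)^{p/2}\le M_2,\qquad(1+4z_*^2)^{p/2}\le M/k.$$

While $\alpha>M_1A$, take $v=1$, $v_i=0$ and $\tilde u^Tx=-\eta$. Since $\gamma\le1/p$, for large $\Lambda$ we have
$$\dot\alpha\le-p\Lambda\Big(1-\frac{M_0}{M_1}\Big)\big(1-M_1^{-2/p}\big)\alpha^2\le-k\alpha^2.$$
By the semigroup property, we may therefore assume that $Q(0)\le M_1$. We then make three moves.

1. With $v=v_i=0$, increase $|z_2|$ at speed $\Lambda$ until $z_1^2+z_2^2=r_1^2$, that is, until $Q=M_1$.
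2. With $v_i=0$, move along this circle at angular speed $\lambda\Lambda$, decreasing $|z_1|$ until $|z_1|\le z_*$. This requires $|dz_2/d\hat t|\le\lambda\Lambda r_1$ and a logarithmic derivative of $|z_1|$ in $[-\lambda\Lambda r_1/z_*,0]$. By (15), the input $v$ can produce any logarithmic derivative in $[1-\Lambda(M_1-M_0),0]$. The move is thus possible for a small fixed $\lambda>0$ and all large $\Lambda$.
3. From then on, set $v=0$, and set $v_i=1$ when $\sigma_i>0$ and $v_i=0$ otherwise. Bring $z_2$ to $0$ at speed $\Lambda$ and hold it there. By (15) and Lemma 13(b), $|z_1|\le2z_*$ at all later times.

These moves end at a time $\hat t_1=O(1/\Lambda)$, uniformly in $H$ and in the initial state. We have $Q\le M_2$ before $\hat t_1$, and $Q\le M/k$ afterwards. Since $\alpha=Q\,\beta_{\rm r}(A_0,t)$ and $A_0\le\alpha(x(0))$, the required bound follows from
$$Q\le M\,\frac{1+A_0t}{1+kA_0t}.$$
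The right-hand side is always at least $M/k$. Before $\hat t_1$, it is at least $M/(1+k(e^{\hat t_1}-1))$, which exceeds $M_2$ for large $\Lambda$. This proves the claim.

For arbitrary $H$, we can instead stop after the first move and hold $(z_1,z_2)$ constant. Hence every system (14) is stabilizable with rate $1$ and gain $M$.

*If $H$ has an integer root, then (14) is not stabilizable with rate $ck$ and gain $M'$.* Suppose that it is. Start with $\alpha=1$, $\zeta\ne0$, and $\hat\xi$ on the solution from Lemma 13(a). Since $ck>M'/M_0$, there exists $t_0$ such that
$$M'\beta_{\rm r}(1,ckt)<M_0A(t)\qquad\text{for all }t\ge t_0.$$
For every $T>t_0$, Defn. 1 with small $\varepsilon$ then gives an input for which $\alpha\le M'+1$ on $[0,t_0]$ and $Q\le M_0$ on $[t_0,T]$.

On $[0,t_0]$, the ratio $|\dot\zeta/\zeta|$ is bounded independently of $T$. Hence $|z_1(t_0)|$ has a positive lower bound that is independent of $T$. On $[t_0,T]$, we have $\sigma_i\le0$ and $Q\le M_0$, so the bracket in (15) is at least $\gamma\hat a_0^{22}>0$. Thus $|z_1(T)|\to\infty$ as $T\to\infty$, contradicting $Q\le M_0$.

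A test from $(k,M)$ to $(ck,M')$ would therefore accept (14) exactly when $H$ has no integer root. Running it in parallel with a search for roots would decide Hilbert's tenth problem. ∎

## VI. CONCLUSION

We have determined how much of the optimal rate of a control system can be certified, given an arbitrarily small increase in gain. For exponential and finite-time stability, continuous CLFs certify the rate to arbitrary accuracy. For rational stability, they certify every fraction below $1/M$, and in general no larger fraction. For polynomial problems of matching order, a convex SOS hierarchy attains these fractions and produces a static feedback law. In the rational case, no algorithm can guarantee a fraction above $1/M$.

The lower bounds are worst-case statements, and particular systems may admit better rational rate certificates than (13) provides. We give no bounds on the SOS degree and have not tested (13) numerically. We also leave open the boundary case $c=1/M$, and whether Thm. 12(b) holds for cubic systems.

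## REFERENCES

[1] D. S. Jagt and M. M. Peet, "Lyapunov functions can exactly quantify rate performance of nonlinear differential equations," arXiv:2601.01538, 2026.

[2] D. S. Jagt and M. M. Peet, "An exact Lyapunov characterization of regional rate performance for rational stability," arXiv:2609.31854, 2026.

[3] L. Grüne, *Asymptotic Behavior of Dynamical and Control Systems under Perturbation and Discretization*, Lecture Notes in Math. 1783. Springer, 2002.

[4] E. D. Sontag, "A Lyapunov-like characterization of asymptotic controllability," *SIAM J. Control Optim.*, vol. 21, 1983.

[5] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[6] L. Rifford, "Existence of Lipschitz and semiconcave control-Lyapunov functions," *SIAM J. Control Optim.*, vol. 39, 2000.

[7] L. Grüne, "Homogeneous state feedback stabilization of homogeneous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

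[8] S. Prajna, P. A. Parrilo, and A. Rantzer, "Nonlinear control synthesis by convex optimization," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[9] Y. P. Leong, M. B. Horowitz, and J. W. Burdick, "Linearly solvable stochastic control Lyapunov functions," *SIAM J. Control Optim.*, vol. 54, 2016.

[10] J. C. Geromel and P. Colaneri, "Stability and stabilization of continuous-time switched linear systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[11] T. Wu, Y. Xue, D. Ren, A. Easwaran, M. Fränzle, and B. Xue, "Controlled reach-avoid set computation for discrete-time polynomial systems via convex optimization," arXiv:2506.06679, 2025.

[12] B. Xue, "Necessary and sufficient Lyapunov-like conditions for reach-avoid verification of controlled deterministic discrete-time systems," arXiv:2611.41033, 2026.

[13] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

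[14] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[15] Y. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[16] D. Richardson, "Some undecidable problems involving elementary functions of a real variable," *J. Symbolic Logic*, vol. 33, 1968.

[17] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.

[18] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

## APPENDIX A: PROOF OF LEMMA 7

Multiplying $F$ by a cutoff that equals $1$ on $\mathcal O$, we may assume that $F$ has compact support and is $L$-Lipschitz in $\xi$.

Let $\mathcal C$ be the set of finite sums $B=\sum_i\chi_ib_i$ as in the lemma for which there exists $\lambda\in[0,1)$ with
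$$\nabla B^TF+\lambda\bar B\ge2B\qquad\text{for all }\xi\notin\mathcal T,\ u\in U,\ w\in W.\tag{16}$$
Since $\bar B\ge0$, the set $\mathcal C$ is closed under sums and positive multiples. Let $\mathcal P$ be the union of the open sets $\{\bar B>0\}$ over $B\in\mathcal C$. We must show that $\xi_0\in\mathcal P$.

Bump functions supported in $\mathcal T$ belong to $\mathcal C$, so $\mathcal T\subseteq\mathcal P$. Also, for each compact subset of $\mathcal P$, a single $B\in\mathcal C$ has $\bar B>0$ on that subset.

*Step 1: Constant inputs.* Fix $\xi_1$, $u_0\in U$ and $h>0$. Let $X_t$ be the closure of the set of states reached from $\xi_1$ at time $t$, under the input $u_0$ and all disturbances. We claim that
$$X_t\subset\mathcal O\ \text{ for }t\in[0,h]\quad\text{and}\quad X_h\subset\mathcal P\qquad\Longrightarrow\qquad\xi_1\in\mathcal P.\tag{17}$$

Since $F$ is bounded, $d(\xi,t):=\operatorname{dist}(\xi,X_t)$ is Lipschitz, and $\bigcup_{t\le h}X_t$ is compact. A solution that starts in $X_t$, with input $u_0$ and any constant $w$, lies in $X_{t+s}$ after time $s$. Applying this to a point of $X_t$ nearest to $\xi$ gives
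$$\partial_td+\nabla d^TF(\xi,u_0,w)\le Ld\qquad\text{for all }w,$$
wherever $d$ is differentiable.

Fix $\varepsilon>0$, and mollify $d$ with a narrow kernel that is one-sided in $t$. Since $\|\nabla d\|\le1$ and $F$ is uniformly continuous, we obtain a smooth $\tilde d$ and a neighborhood $U_0$ of $u_0$ in $U$ such that
$$|\tilde d-d|\le\varepsilon,\qquad\partial_t\tilde d+\nabla\tilde d^TF(\xi,u,w)\le L\tilde d+\varepsilon\quad\text{for }u\in U_0,\ w\in W.$$
Let $\dot r=Lr+\varepsilon$ with $r(0)=2\varepsilon$. Let $\varphi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Then $\Psi:=\varphi(r-\tilde d)$ satisfies $\Psi(\xi_1,0)>0$ and, for $u\in U_0$,
$$\partial_t\Psi+\nabla\Psi^TF\ge L(r-\tilde d)\,\varphi'(r-\tilde d)\ge0.$$
Define $b(\xi):=\int_0^he^{2t}\Psi(\xi,t)\,dt$. Then $b(\xi_1)>0$, and integration by parts gives
$$\nabla b^TF\ge2b-e^{2h}\Psi(\cdot,h)\qquad\text{for }u\in U_0,\ w\in W.$$

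The support of $\Psi(\cdot,t)$ lies within distance $r(h)+\varepsilon=O(\varepsilon)$ of $X_t$. For small $\varepsilon$, we thus have $b\in C_c^\infty(\mathcal O)$, and $\Psi(\cdot,h)$ has compact support in $\mathcal P$. Choose $B_0\in\mathcal C$, with constant $\lambda_0$ in (16), such that $\bar B_0>0$ on this support. Fix $\lambda\in(\lambda_0,1)$, and choose $C$ so large that
$$C(\lambda-\lambda_0)\bar B_0\ge e^{2h}\Psi(\cdot,h).$$
Let $\chi:U\to[0,1]$ be continuous and supported in $U_0$, with $\chi(u_0)=1$. Then $B:=\chi b+CB_0$ satisfies (16). Since $\mu$ has full support, $\bar B(\xi_1)>0$. This proves (17).

*Step 2: Piecewise constant inputs.* The implication (17) also holds for an input with finitely many constant pieces. Indeed, by continuous dependence, solutions that start in a closed reachable set remain in the later closed reachable sets. We can thus apply Step 1 to every point of the closed reachable set at the start of each piece, working backward from the last piece.

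*Step 3: Strategies.* Let $t_0,\dots,t_J$ be the partition of the given strategy, and let $\xi_w$ be the solution for the disturbance $w$. Choose $\delta>0$ such that the closed $\delta$-neighborhoods of the two compact sets lie in $\mathcal O$ and $\mathcal T$, respectively. Set $\delta_i:=\delta e^{(L+1)(t_i-T)}$. We show by backward induction that, for every $w$, the closed ball of radius $\delta_i$ around $\xi_w(t_i)$ lies in $\mathcal P$.

For $i=J$, this holds because $\mathcal T\subseteq\mathcal P$. Suppose that it holds for $i+1$. Fix $w$, and fix $\xi_1$ within distance $\delta_i$ of $\xi_w(t_i)$. All disturbances $w'$ that agree with $w$ before $t_i$ produce the same input on $[t_i,t_{i+1})$. Approximate this input in measure by a piecewise constant input with values in $U$.

We have $e^{L(t_{i+1}-t_i)}\delta_i<\delta_{i+1}$. By Grönwall's inequality and uniform continuity of $F$, a sufficiently good approximation therefore keeps the solution from $\xi_1$ within a fixed distance $\delta'<\delta_{i+1}$ of $\xi_{w'}$, for all such $w'$. The closed reachable sets from $\xi_1$ then lie in $\mathcal O$, and the last one lies in $\mathcal P$ by the induction hypothesis. Step 2 gives $\xi_1\in\mathcal P$.

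The case $i=0$ gives $\xi_0\in\mathcal P$. ∎

## APPENDIX B: PROOF OF LEMMA 13

Let $K$ be $1$ plus $32$ times the sum of the absolute values of the coefficients of $H$. For $v,v'\in\mathbb R^m$ with $\|v-v'\|_\infty\le1$, we then have
$$|H(v)-H(v')|\le K\max\{1,\|v\|_\infty\}^3\,\|v-v'\|_\infty.\tag{18}$$
Set $\gamma:=2^{-12}K^{-4}$.

For (a), let $(n_1,\dots,n_m)$ be an integer root, and let $n_0:=1$. Start from $a_i=\lambda n_i$, $C_i=\lambda$ and $S_i=0$, where $\lambda>0$ is chosen so that $\|\xi\|=1$. Then $\sigma_0\equiv0$, and $S_i=\lambda\sin(n_i\phi)$ with $\phi=\lambda^2t$. Since $|\sin(n_i\phi)|\le|n_i||\sin\phi|$ for integers $n_i$, we have
$$\sigma_i=\lambda^4\big(\sin^2(n_i\phi)-n_i^2\sin^2\phi\big)\le0,\qquad i=1,\dots,m.$$
Hence $E\equiv0$.

For (b), the case $a_0=0$ is immediate, so let $\delta:=|a_0|\in(0,1]$. We claim that over every time interval of length $8/\delta^2$,
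$$\int E\,dt\ \ge\ 8\gamma\delta^{20}.\tag{19}$$
The right-hand side is the integral of $\gamma a_0^{22}$ over the same interval. Any bounded interval splits into such intervals and a shorter remainder, which contributes at most $8\gamma\le\log2$. It thus suffices to prove (19).

Let $v_i:=a_i/a_0$, so that $\|v\|_\infty\le1/\delta$. The quantities $v_i$ and $C_i^2+S_i^2$ are constant in time. If $|H(v)|\ge1/2$, or if $|C_i^2+S_i^2-\delta^2|\ge\delta^2/2$ for some $i$, then $\sigma_0\ge\delta^8/4$ and (19) follows.

Otherwise, every oscillator has squared amplitude at least $\delta^2/2$, and $|H(v)|<1/2$. Since $|H|\ge1$ at the integer point nearest to $v$, (18) gives an index $i\ge1$ with
$$\operatorname{dist}(v_i,\mathbb Z)\ge\delta^3/(2K).$$
The zeros of $S_0$ are spaced $\pi/\delta^2$ apart. Between consecutive zeros, the phase $\phi$ of the $i$-th oscillator advances by $\pi v_i$. Moreover,
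$$|\sin\phi|+|\sin(\phi+\pi v_i)|\ge|\sin\pi v_i|\ge2\operatorname{dist}(v_i,\mathbb Z).$$
At one of any two consecutive zeros of $S_0$, we therefore have
$$\sigma_i=\delta^2S_i^2\ \ge\ b:=\frac{\delta^{10}}{8K^2}.$$
On the unit sphere $|\dot\sigma_i|\le4$. The next $b/4$ units of time thus contribute at least $b^2/8=8\gamma\delta^{20}$ to the integral of $E$. Since $2\pi/\delta^2+b/4\le8/\delta^2$, every interval of length $8/\delta^2$ contains such a stretch. This proves (19). ∎
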